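# Tight Formal Guarantees on the Robustness of a Classifier from a Dimension-Free Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal robustness guarantee is a lower bound on the distance from an input to the decision boundary. The cross-Lipschitz bound of Hein and Andriushchenko and the certificates of randomized smoothing can miss this distance by an arbitrary factor. We show that for the Gaussian smoothing of any bounded classifier the distance itself can be certified, up to a tolerance $\varepsilon$ in the margin, from a number of evaluations which depends neither on the input dimension nor on the architecture. For radii up to $r$ times the noise level this number is $\exp\big(r^2/2+r\sqrt{2\log(1/\varepsilon)}+O(r+\log(1/\varepsilon))\big)$, and we prove that both leading terms are necessary. For fixed $r\ge1$ it is $\varepsilon^{-4+o(1)}$, which is optimal for non-adaptive methods. We also derive tight guarantees for Gaussian kernel methods and smooth neural networks which are used without smoothing.

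## 1 Introduction

Small changes of the input can alter the decision of an accurate classifier [23]. Hein and Andriushchenko [10] proved that the decision is constant on a ball whose radius is the margin divided by a local cross-Lipschitz constant. Later work has sharpened the Lipschitz estimates [5], added curvature information [21] and introduced convex relaxations [26]. Exact verification of ReLU networks is NP-hard [12].

For large models the standard approach is randomized smoothing [13, 1], which certifies the average of the classifier under Gaussian noise. The radius of Cohen, Rosenfeld and Kolter [1] is optimal if only the smoothed class probabilities at the input are known, and recent work estimates this radius more efficiently [25, 27]. Larger radii require more information. Mohapatra et al. [17] and Levine et al. [14] use the norm of the gradient, at a sample cost which grows with the dimension $d$. Antipodal samples [14] and a second noise distribution [15] have also been used.

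The true radius is known to be reachable in principle: from all derivatives at the input [17], from a noise distribution supported on the unknown decision region [15], or to any precision from sufficiently many noise distributions [4]. These are the closest earlier results. To our knowledge none of them comes with a sample bound independent of $d$.

In this paper we give such a bound for every base classifier, together with matching lower bounds. The method draws all noise vectors of a run from one random subspace of small dimension. This defines a low-dimensional classifier, and we prove that it has nearly the same worst-case margin as the original one. The substitution which we use is due to Ghazi, Kamath and Raghavendra [6], who showed that it preserves correlations of low-degree polynomials. Our contribution is that, after smoothing, it preserves the extrema over a ball for arbitrary bounded functions. For quadratic forms, the eigenvalue sketch of Swartworth and Woodruff [22] is an analogous result.

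Our bounds count evaluations of the classifier. The final search takes time independent of $d$ but exponential in the dimension of the subspace, so we make no claim of practical efficiency. Unlike the general bound of [10], our results concern the Euclidean norm only.

## 2 Tight Robustness Guarantees for Classifiers

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $Z$ is standard Gaussian, $\Phi$ is the normal distribution function, and $C$ is a universal constant which may change from line to line.

For a continuous classifier $g:\mathbb R^d\to\mathbb R^K$, an input $x$ and a class $c$, define
$$R_t=\inf\Big\{|\delta| \;:\; g_c(x+\delta)-\max_{j\ne c}g_j(x+\delta)\le t\Big\},\qquad \inf\emptyset=\infty .$$
Thus $R_0$ is the norm of the smallest adversarial change. We call $\hat R$ an **$(R,\varepsilon)$-tight guarantee** if
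$$\min\{R_\varepsilon,R\}\le \hat R\le R_0 .$$
The right inequality says that the decision is $c$ on the open ball of radius $\hat R$. The left one says that, up to radius $R$, every ball on which the margin exceeds $\varepsilon$ is certified. Section 4 shows that neither $R$ nor $\varepsilon$ can be dispensed with.

### 2.1 Tight Guarantee for Smoothed Classifiers

**Theorem 2.1.** *Let $f:\mathbb R^d\to[0,1]^K$ be Borel measurable and let $g(y)=\mathbb E f(y+\sigma Z)$. Let $x\in\mathbb R^d$, $R=r\sigma>0$ and $\varepsilon,\alpha\in(0,\frac12]$. With probability at least $1-\alpha$, Algorithm 1 returns an $(R,\varepsilon)$-tight guarantee for $g$ at $x$, simultaneously for all classes $c$. It evaluates $f$ at*
$$N\le C\,\frac{(1+r)^6}{\varepsilon^4}\,\log^3\!\Big(\frac{2+r}{\varepsilon}\Big)\,\log\!\Big(\frac K\alpha\Big)\,\exp\Big(\frac{r^2}2+r\sqrt{2\log(16/\varepsilon)}\Big)$$
*points, which are chosen independently of $f$.*

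The theorem rests on the following result, which is proved in Section 3.

**Proposition 2.1.** *Let $\varphi:\mathbb R^d\to[-1,1]$ be Borel measurable, let $k\ge2$, and let $G\in\mathbb R^{d\times k}$ have independent standard Gaussian entries. With $\xi$ standard Gaussian in $\mathbb R^k$, define*
$$h(u)=\mathbb E\,\varphi(u+Z),\qquad H(w)=\mathbb E_\xi\,\varphi\Big(G\frac{w+\xi}{|w+\xi|}\Big),\qquad u\in\mathbb R^d,\ w\in\mathbb R^k .$$
*Then for every $r\ge0$,*
$$\mathbb E_G\,\Big|\max_{|w|\le r}H(w)-\max_{|u|\le r}h(u)\Big|\le C\,\frac{(1+r)^3\log k}{\sqrt k},$$
*and the same holds for the minima.*

Both $h$ and $H$ are Gaussian averages of functions bounded by one, and hence they are $1$-Lipschitz.

> **Algorithm 1.** For sufficiently large universal constants $C_1,C_2$ put
> $$\ell=\log\tfrac{2+r}{\varepsilon},\quad Q=e^{r^2/2+r\sqrt{2\log(16/\varepsilon)}},\quad k=\big\lceil C_1(1+r)^6\ell^2/\varepsilon^2\big\rceil,\quad n=\big\lceil C_2Qk\ell/\varepsilon^2\big\rceil .$$
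> Let $W$ be the set of points of the lattice $\frac{\varepsilon}{8\sqrt k}\mathbb Z^k$ with norm at most $r$.
>
> 1. Draw $G$ and independent standard Gaussian $y_1,\dots,y_n\in\mathbb R^k$. Evaluate $f$ at $x_i=x+\sigma Gy_i/|y_i|$.
> 2. For $c\neq j$ and $w\in W$ compute
> $$\hat H_{cj}(w)=\frac1n\sum_{i=1}^n\big(f_c(x_i)-f_j(x_i)\big)\min\big\{e^{\langle w,y_i\rangle-|w|^2/2},\,Q\big\}.$$
> 3. Let $\hat r_{cj}$ be the smallest norm of a point $w\in W$ with $\hat H_{cj}(w)\le\varepsilon/2$, or $r$ if there is none.
> 4. Repeat steps 1–3 independently an odd number of times, of order $\log(K/\alpha)$. For class $c$ return $\sigma\min_{j\ne c}\operatorname{median}(\hat r_{cj})$.

Step 2 is truncated importance sampling [11].

*Proof of Theorem 2.1.* Fix $c\ne j$. Put $\varphi(u)=(f_c-f_j)(x+\sigma u)$ and $r_t=\inf\{|u|:h(u)\le t\}$. We show that a single run satisfies $\min\{r_\varepsilon,r\}\le\hat r_{cj}\le r_0$ with probability at least $0.7$. Hoeffding's inequality for the median and a union bound over the pairs $(c,j)$ then give the theorem.

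The weight $L(y)=e^{\langle w,y\rangle-|w|^2/2}$ is the density of $N(w,I)$ with respect to $N(0,I)$. Given $G$, the bias of $\hat H_{cj}(w)$ as an estimator of $H(w)$ is therefore at most
$$\mathbb E\,L\mathbf 1_{L>Q}=\mathbb P\big(|w|^2/2+\langle w,\xi\rangle>\log Q\big)\le\Phi\big(-\sqrt{2\log(16/\varepsilon)}\big)\le\varepsilon/16 .$$
Each summand has absolute value and second moment at most $Q$. A comparison of volumes gives $\log|W|\le Ck\ell$. By Bernstein's inequality and a union bound, $|\hat H_{cj}-H|\le\varepsilon/8$ on all of $W$ with probability at least $0.9$.

By the choice of $k$, the bound of Proposition 2.1 is at most $\varepsilon/80$ for every radius up to $r$. We apply Markov's inequality at the two radii $\min\{r_0,r\}$ and $a=\min\{r_\varepsilon,r\}$. With probability at least $0.8$, the minima of $H$ and $h$ differ by at most $\varepsilon/8$ at both radii. Assume that all these events hold.

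If $r_0\geq r$, then $\hat r_{cj}\le r_0$ trivially. Otherwise there is $w$ with $|w|\le r_0$ and $H(w)\le\varepsilon/8$. Rounding its coordinates towards zero gives $w'\in W$ with $|w'|\le r_0$ and $|w-w'|\le\varepsilon/8$. Then $\hat H_{cj}(w')\le3\varepsilon/8$, so that $\hat r_{cj}\le r_0$.

If $a>0$, then $h\ge\varepsilon$ on the closed ball of radius $a$. Hence $\hat H_{cj}(w)\ge3\varepsilon/4$ for all $w\in W$ with $|w|\le a$, and $\hat r_{cj}\ge a$. ∎

To compare this with [10, Theorem 2.1], let $L_j(R')$ be the maximum of $|\nabla g_c-\nabla g_j|$ on the ball of radius $R'$ around $x$. Every $(R,\varepsilon)$-tight guarantee satisfies
$$\hat R\ \ge\ \sup_{R'\le R}\min\Big\{\min_{j\neq c}\frac{g_c(x)-g_j(x)-\varepsilon}{L_j(R')},\ R'\Big\}.$$
Up to $\varepsilon$ and the cap $R$, this is the bound of [10] with the exact local constants. In the same sense $\hat R$ dominates every guarantee obtained from a lower bound on the margin over a ball.

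The gain can be arbitrarily large. Take $K=2$, $x=0$, $\sigma=1$, a small $\varepsilon$, and
$$f_1+f_2=1,\qquad (f_1-f_2)(y)=2\varepsilon+\tfrac14\big(e^{-1/2}-\cos y_1\big).$$
The smoothed margin is $2\varepsilon+\frac14e^{-1/2}(1-\cos y_1)\ge2\varepsilon$, so Algorithm 1 certifies any prescribed $R$. The radius of [1] is $O(\varepsilon)$ and that of [10] is $O(\sqrt\varepsilon)$. The gradient-based certificates of [14, 17] are also $O(\sqrt\varepsilon)$, since the smoothed indicator of a symmetric slab has the same value and gradient at $x$ and has true radius of this order.

### 2.2 Tight Guarantee for Kernel Methods

For the Gaussian kernel, [10] bounds the cross-Lipschitz constant term by term and leaves better bounds open. Here a tight guarantee can be obtained deterministically and without smoothing. Write
$$F(y)=f_c(y)-f_j(y)=\sum_{i=1}^n\beta_ie^{-|y-x_i|^2/(2\sigma^2)},$$
and let $B$ be the norm of $F$ in the reproducing kernel Hilbert space. Put $a_i=(x_i-x)/\sigma$, $b_i=\beta_ie^{-|a_i|^2/2}$ and
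$$A=\sum_{i,l=1}^n b_ib_l\,q(\langle a_i,a_l\rangle)\,a_ia_l^{T},\qquad q(t)=\frac{e^t-1}{t}=\sum_{p\ge0}\frac{t^p}{(p+1)!}.$$
The matrix $A$ plays the role of the gradient covariance in the active subspace method [2].

**Proposition 2.2.** *Let $m<d$ and let $P$ be the orthogonal projection onto $m$ leading eigenvectors of $A$. Then for all $|u|\le r$,*
$$\Big|F(x+\sigma u)-e^{-|u-Pu|^2/2}F(x+\sigma Pu)\Big|\le Br\sqrt{\frac{1+r^2}{m+1}} .$$
*Consequently, an $(r\sigma,\varepsilon)$-tight guarantee is obtained from one lattice search for each $j\ne c$, in dimension at most $\lceil16B^2r^2(1+r^2)/\varepsilon^2\rceil+1$.*

*Proof.* Let $T(u)=e^{|u|^2/2}F(x+\sigma u)=\sum_ib_ie^{\langle a_i,u\rangle}$. For $v\in\mathbb R^d$ put $S_p=\sum_ib_i\langle v,a_i\rangle a_i^{\otimes p}$. Then
$$v^TAv=\sum_{p\ge 0}\frac{|S_p|^2}{(p+1)!}\ge0,\qquad \operatorname{tr}A=\sum_{i,l}b_ib_l\big(e^{\langle a_i,a_l\rangle}-1\big)=B^2-F(x)^2 .$$
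Hence $v^TAv\le B^2|v|^2/(m+1)$ whenever $Pv=0$. By Cauchy–Schwarz,
$$\langle v,\nabla T(y)\rangle^2=\Big(\sum_p\frac{\langle S_p,y^{\otimes p}\rangle}{p!}\Big)^2\le v^TAv\sum_p\frac{(p+1)|y|^{2p}}{p!}=v^TAv\,(1+|y|^2)e^{|y|^2}.$$
Take $v=u-Pu$ and integrate along the segment from $Pu$ to $u$, on which $|y|\le|u|$. Multiplication by $e^{-|u|^2/2}$ gives the inequality.

Now let $m=\lceil16B^2r^2(1+r^2)/\varepsilon^2\rceil$, so that the error is at most $\varepsilon/4$. The function $u\mapsto F(x+\sigma u)$ is bounded by $B$ and $B$-Lipschitz. Thus $\tilde F(v,t)=e^{-t^2/2}F(x+\sigma v)$ is $2B$-Lipschitz on $\operatorname{range}(P)\times\mathbb R$. In the lattice of spacing $\varepsilon/(8B\sqrt{m+1})$, let $\hat r$ be the smallest norm of a point with $\tilde F\le\varepsilon/2$, capped at $r$.

If $|u|\le r$ and $F(x+\sigma u)\le0$, then rounding $(Pu,|u-Pu|)$ towards zero shows that $\hat r\le|u|$. Conversely, a lattice point of norm at most $r$ with $\tilde F\le\varepsilon/2$ yields $u$ of the same norm with $F(x+\sigma u)\le3\varepsilon/4$. So the minimum of $\sigma\hat r$ over $j$ is a tight guarantee. If $m\ge d$, the same search is applied directly to $F(x+\sigma\,\cdot)$. ∎

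### 2.3 Tight Guarantee for Neural Networks

Theorem 2.1 covers the smoothing of a network of any depth. A network with smooth activation functions can also be certified as it is.

**Proposition 2.3.** *Let $f:\mathbb R^d\to\mathbb R^K$ be twice continuously differentiable and let $\varepsilon,\alpha\in(0,\frac12]$. Suppose that each $F=f_c-f_j$ satisfies $|\Delta F|+|\nabla F|^2\le\Lambda$ on $\mathbb R^d$, for a known $\Lambda>0$. Then an $(R,\varepsilon)$-tight guarantee for $f$ itself is obtained, with probability at least $1-\alpha$, from $C\varepsilon^{-5}e^{C\Lambda R^2/\varepsilon}\log(K/\alpha)$ evaluations of $f$.*

*Proof.* The function $T=\tanh F$ satisfies $|\Delta T|\le\Lambda$. For $\sigma^2=\varepsilon/(4\Lambda)$, Itô's formula gives $|\mathbb E T(y+\sigma Z)-T(y)|\le\varepsilon/8$. The smoothing $\tilde T$ of $(T-\varepsilon/8)/2$ therefore lies between $T/2-\varepsilon/8$ and $T/2$. So $F\le0$ implies $\tilde T\le0$. Since $\tanh\varepsilon\ge3\varepsilon/4$, also $\tilde T\le\varepsilon/4$ implies $F\le\varepsilon$.

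It thus suffices to run Algorithm 1 with $(T-\varepsilon/8)/2$ in place of $f_c-f_j$ and with tolerance $\varepsilon/4$. The number of evaluations follows from $r^2=4\Lambda R^2/\varepsilon$ and $r\sqrt{2t}\le r^2+t/2$. ∎

In [10] the network has one hidden layer, input weights $U$ with rows $u_l$, output weights $w$, and the softplus activation with a parameter which we call $b$. For this model one can take
$$\Lambda=\max_{j\ne c}\Big(\frac b4\sum_l|w_{cl}-w_{jl}|\,|u_l|^2+|w_c-w_j|^2\|U\|^2\Big).$$
For a deep network $F(y)=\psi(Uy)$ one can use $\|U\|_F^2\sup\|\nabla^2\psi\|+\|U\|^2\sup|\nabla\psi|^2$. Neither expression involves $d$ explicitly.

## 3 Reduction to a Random Subspace

In this section we prove Proposition 2.1. Replacing $\varphi$ by $-\varphi$, it suffices to treat the maxima. Define
$$h_s(u)=\mathbb E\varphi(u+sZ),\qquad U_\rho\varphi(z)=\mathbb E\varphi\big(\rho z+\sqrt{1-\rho^2}Z\big),\qquad M(a)=\max_{|u|\le a}h(u).$$
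The function $h_s$ is $1/s$-Lipschitz and $M$ is $1$-Lipschitz. Let $\mathcal N$ be the standard Gaussian law, $\mathrm{KL}$ the relative entropy and $W_2$ the Wasserstein distance. We use the following known facts.

- **Concentration.** An $L$-Lipschitz function of $Z$ is sub-Gaussian around its mean with variance proxy $L^2$.
- **Transport** [24]. For every law $\nu$, $W_2(\nu,\mathcal N)^2\le2\,\mathrm{KL}(\nu\|\mathcal N)$.
- **Entropy contraction**, an equivalent form of the logarithmic Sobolev inequality [9]. If $X$ is independent of $Z$ and $|\kappa|\le1$, then $\mathrm{KL}(\kappa X+\sqrt{1-\kappa^2}Z\,\|\,\mathcal N)\le\kappa^2\,\mathrm{KL}(X\|\mathcal N)$.
- **Gordon's comparison** [7]. Let $X_{iv},Y_{iv}$ be finite centered Gaussian arrays with $\mathbb EY_{iv}Y_{i'v'}\ge\mathbb EX_{iv}X_{i'v'}$, and with equality whenever $i=i'$. Then $\mathbb E\max_i\min_v(Y_{iv}+a_{iv})\le\mathbb E\max_i\min_v(X_{iv}+a_{iv})$ for all constants $a_{iv}$.

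### 3.1 The Gaussian Width of the Gradients

The bound of [10] uses the radius of the set of gradients over a ball. We use its Gaussian width, a measure of complexity studied by Eldan [3]. For a general set the width can be of order $\sqrt d$ times the radius. After smoothing it is bounded independently of $d$.

**Lemma 3.1.** *For all $u_0\in\mathbb R^d$, $a\ge0$ and $s>0$,*
$$\mathbb E\max_{|u|\le a}\langle\nabla h_s(u_0+u),Z\rangle\le\frac a{s^2}\Big(2+\frac as\Big).$$

*Proof.* By translation and scaling assume $u_0=0$ and $s=1$. By monotone convergence it suffices to bound $\mathbb E\langle\nabla h(u),Z\rangle$, where $u=u(Z)$ takes finitely many values in the ball.

Let $Y=u+V$ with an independent standard Gaussian $V$. Let $p$ be the density of $Y$ and let $m(y)=\mathbb E[Z\mid Y=y]$. Write $Dm=\operatorname{div}(pm)/p$. Differentiating the Gaussian kernel gives
$$\mathbb E\langle\nabla h(u),Z\rangle=-\int\varphi\,\operatorname{div}(pm)\le\Big(\int(Dm)^2p\Big)^{1/2}.$$
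Here $p$ is a finite Gaussian mixture and $m$ is bounded with bounded derivatives, so there are no boundary terms in an integration by parts. Using $\partial_lDm=D\partial_lm+((\nabla^2\log p)\,m)_l$ and integrating by parts twice, we get
$$\int(Dm)^2p=\int\Big(\operatorname{tr}\big((\nabla m)^2\big)-m^T(\nabla^2\log p)\,m\Big)p\le\mathbb E\|\nabla m(Y)\|_F^2+\mathbb E|m(Y)|^2 .$$
The inequality holds because $-\nabla^2\log p=I-\operatorname{Cov}(u\mid Y)\preceq I$.

Let $\omega$ be the $W_2$-distance from $\mathcal N$ to the conditional law of $Z$ given $Y$. Then $|m(Y)|\le\omega$. The transport inequality bounds $\omega$ by the mutual information:
$$\mathbb E\omega^2\le2I(Z;Y)\le2\,\mathbb E\,\mathrm{KL}\big(N(u,I)\|\mathcal N\big)\le a^2 .$$
Moreover $\nabla m=\operatorname{Cov}(Z,u\mid Y)$. For every matrix $A$ with $\|A\|_F=1$,
$$\langle A,\nabla m\rangle=\mathbb E\big[\langle A^T(Z-m),u\rangle\mid Y\big]\le a\,\mathbb E\big[|A^TZ|^2\mid Y\big]^{1/2}\le a(1+\omega),$$
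since $z\mapsto|A^Tz|$ is $1$-Lipschitz and has norm one in $L^2(\mathcal N)$. Hence $\|\nabla m\|_F\le a(1+\omega)$. Altogether $\int(Dm)^2p\le a^2(1+a)^2+a^2\le a^2(2+a)^2$. ∎

### 3.2 The Best Direction in a Random Subspace

We first treat the case in which the perturbation lies in the random subspace while the noise is drawn in all of $\mathbb R^d$. The first step of the proof is a variant of Gordon's escape argument [8]. The second uses the rotation of Maurey and Pisier [19].

**Lemma 3.2.** *Let $|\rho|\le\frac12$, $a=|\rho|\sqrt k$ and $S_\rho(G)=\max_{|\theta|=1}U_\rho\varphi(G\theta)$. Then*
$$\mathbb E S_\rho\le M(a)+C|\rho|(1+a)^2 .$$

*Proof.* Put $s=\sqrt{1-\rho^2}$ and $\Psi(z)=U_\rho\varphi(z)=h_s(\rho z)$. This function is $L$-Lipschitz with $L=2|\rho|$. Let $\xi\in\mathbb R^k$ and $\chi\in\mathbb R$ be standard Gaussian and independent of everything else. For $i=(\theta,z)\in S^{k-1}\times\mathbb R^d$ and $|v|\le L$ define
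$$Y_{iv}=\langle v,G\theta\rangle+|v|\chi,\qquad X_{iv}=\langle v,Z\rangle+|v|\langle\xi,\theta\rangle,\qquad a_{iv}=\Psi(z)-\langle v,z\rangle .$$
The difference of the covariances is $(|v||v'|-\langle v,v'\rangle)(1-\langle\theta,\theta'\rangle)\ge0$, and it vanishes for $i=i'$. So Gordon's comparison applies. It extends to these index sets by taking nets in $v$ and then using monotone convergence in $i$.

On one side, $\min_v(Y_{iv}+a_{iv})=\Psi(z)-L(|G\theta-z|-\chi)_+$. At $z=G\theta$ this equals $\Psi(G\theta)-L\chi_-$. On the other side,
$$\min_v(X_{iv}+a_{iv})\le\Psi(z)-L\big(|Z-z|-|\xi|\big)_+\le\max_{|y|\le|\xi|}\Psi(Z+y).$$
Both $\mathbb E\chi_-$ and $\mathbb E(|\xi|-\sqrt k)_+$ are at most $\frac12$. Therefore
$$\mathbb ES_\rho\le\mathbb E\max_{|u|\le a}h_s(u+\rho Z)+L. \tag{1}$$

Let $\tilde Z$ be an independent copy of $Z$, so that $h(u)=\mathbb Eh_s(u+\rho\tilde Z)$. For each $t$, the vector $Z_t=Z\sin t+\tilde Z\cos t$ and its derivative $Z_t'$ are independent and standard Gaussian. By Jensen's inequality and Lemma 3.1, applied conditionally on $Z_t$,
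$$\mathbb E\max_{|u|\le a}\big(h_s(u+\rho Z)-h(u)\big)\le\int_0^{\pi/2}\mathbb E\max_{|u|\le a}\rho\,\langle\nabla h_s(u+\rho Z_t),Z_t'\rangle\,dt\le C|\rho|(1+a)^2 .$$
Together with (1) this proves the lemma. ∎

### 3.3 Drawing the Noise from the Subspace

In the definition of $H$ the noise also lies in the subspace. We replace it by full-dimensional noise one scale at a time. Since $|h|,|H|\le1$, we may assume that
$$(1+r)^3\log k\le c_0\sqrt k \tag{2}$$
for a small universal $c_0>0$. In particular $k$ is large.

Let $J=\lceil2\log_2k\rceil$ and $t_i=2^{i-J}$ for $0\le i\le J$. Let $\xi,\xi_0,\dots,\xi_{J-1}\in\mathbb R^k$ be standard Gaussian, independent of each other and of $G$. For $|w|\le r$ put
$$y_0=w+\sqrt{t_0}\,\xi,\qquad y_{i+1}=y_i+\sqrt{t_i}\,\xi_i,\qquad\theta_i=y_i/|y_i|,$$
so that $y_i\sim N(w,t_iI)$. Further define
$$\lambda_i=\langle\theta_i,\theta_{i+1}\rangle,\qquad\rho_i=\prod_{l=i}^{J-1}\lambda_l,\qquad\kappa_i=\rho_{i+1}\sqrt{\frac{1-\lambda_i^2}{1-\rho_i^2}},\qquad T_i=U_{\rho_i}\varphi(G\theta_i).$$
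Here $\rho_J=1$ and $|\kappa_i|\le1$. Note that $\mathbb E[T_J\mid G]=H(w)$.

**Lemma 3.3.** *For every fixed $|w|\le r$, with probability at least $1-k^{-3}$,*
$$\big|\sqrt k\,\rho_0\theta_0-w\big|\le\eta:=C\frac{(1+r)^2\log k}{\sqrt k}\qquad\text{and}\qquad\kappa_i^2\le Ct_i\quad\text{for all }i<J .$$

*Proof.* Let $e_i=\sqrt{t_i}\langle\xi_i,\theta_i\rangle/|y_i|$. Then $\lambda_i=(1+e_i)|y_i|/|y_{i+1}|$, and
$$\rho_i=\frac{|y_i|}{|y_J|}\prod_{l=i}^{J-1}(1+e_l),\qquad\sqrt{1-\lambda_i^2}\le\frac{\sqrt{t_i}\,|\xi_i|}{|y_{i+1}|}. \tag{3}$$
By Gaussian tail bounds, the following hold for all $i$ with probability at least $1-k^{-3}$:

- $|\xi|,|\xi_i|\le2\sqrt k$ and $|\langle\xi_i,\theta_i\rangle|\le C\sqrt{\log k}$;
- $|y_i|\ge\frac12\sqrt{kt_i}$ and $\big||y_i|-\sqrt{kt_i}\big|\le r+C\sqrt{\log k}$;
- $|\sum_le_l|\le C\log k/\sqrt k$.

For the lower bound on $|y_i|$, project onto a hyperplane orthogonal to $w$. For the last bound, note that the variables $e_l\mathbf 1\{|y_l|\ge\frac12\sqrt{kt_l}\}$ are conditionally centered Gaussian with variance at most $4/k$. Their sum is thus sub-Gaussian with variance proxy $4J/k$.

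On this event $|e_l|\le C\sqrt{\log k/k}$. So all products in (3) lie in $[\frac12,2]$, and the full product is $1+O(\log k/\sqrt k)$. Since $|y_0-w|\le2/\sqrt k$ and $|y_J|=\sqrt k+O(r+\sqrt{\log k})$, the first claim follows from (3).

By (2), $\lambda_{J-1}$ is close to $1/\sqrt2$, so $|\rho_i|\le|\lambda_{J-1}|\le0.8$ for $i<J$. Now (3) gives $|\kappa_i|\le C\sqrt{t_i}\,|\xi_i|/|y_J|\le C\sqrt{t_i}$. ∎

By (2) we may assume $\eta\le1$ and $(1+r)/\sqrt k\le\frac12$. In the next lemma $w$ may depend on $G$. The resulting selection bias is controlled by relative entropy, in the spirit of [20].

**Lemma 3.4.** *Let $w=w(G)$ with $|w|\le r$ and $\tau=\tau(G)\in\{-1,1\}$ be measurable. Then*
$$\big|\mathbb E\,\tau\,(H(w)-T_0)\big|\le C(1+r)\log k/\sqrt k .$$

*Proof.* It suffices to show that $|\mathbb E\,\tau(T_{i+1}-T_i)|\le C(1+r)/\sqrt k$ for each $i<J$. Write
$$\theta_{i+1}=\lambda_i\theta_i+\sqrt{1-\lambda_i^2}\,\theta',\qquad z=G\theta_i,\qquad z'=G\theta' .$$
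Condition on $(G,y_i)$. By rotation invariance, $\theta'$ is uniform on the unit sphere of $\theta_i^\perp$ and independent of $(\lambda_i,\rho_{i+1})$, and the law of this pair depends only on $|y_i|$. Consequently $z'$ and $(\lambda_i,\rho_{i+1})$ are independent given $\mathcal F=(\tau,y_i,z)$.

Let $\mathcal D$ be the relative entropy, with respect to $\mathcal N$, of the conditional law of $z'$ given $\mathcal F$. We claim that
$$\mathbb E\mathcal D\le\frac1{k-1}\Big(\frac{r^2}{2t_i}+\log2\Big). \tag{4}$$
Complete $\theta'$ uniformly at random to an orthonormal basis $O\in\mathbb R^{k\times(k-1)}$ of $\theta_i^\perp$. We compare the law of $(G,\tau,y_i,O)$ with a reference law. Under the reference law $G$, $\tau$ and $y_i$ are independent, $G$ is standard Gaussian, $\tau$ is uniform, $y_i\sim N(0,t_iI)$, and $O$ is a uniform basis of $\theta_i^\perp$. The relative entropy of the true law with respect to it is $\mathbb E|w|^2/(2t_i)+\log2$.

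Under the reference law, $GO$ is a standard Gaussian matrix independent of $\mathcal F$. By data processing and the chain rule, the true conditional law of $GO$ given $\mathcal F$ has expected relative entropy at most $r^2/(2t_i)+\log2$ with respect to $\mathcal N^{\otimes(k-1)}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Each of the $k-1$ columns of $GO$ has the same conditional law as $z'$, which proves (4).

By the definition of $\kappa_i$,
$$T_{i+1}=\mathbb E_Z\,\varphi\Big(\rho_iz+\sqrt{1-\rho_i^2}\,\big(\kappa_iz'+\sqrt{1-\kappa_i^2}\,Z\big)\Big),\qquad T_i=\mathbb E_Z\,\varphi\Big(\rho_iz+\sqrt{1-\rho_i^2}\,Z\Big).$$
Entropy contraction and Pinsker's inequality give
$$\big|\mathbb E[T_{i+1}-T_i\mid\mathcal F,\lambda_i,\rho_{i+1}]\big|\le|\kappa_i|\sqrt{2\mathcal D}.$$
Lemma 3.3, applied conditionally on $G$, gives $\mathbb E\kappa_i^2\le Ct_i+k^{-3}\le Ct_i$. Cauchy–Schwarz and (4) finish the proof. ∎

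*Proof of Proposition 2.1.* Let $\epsilon_k=(1+r)^3\log k/\sqrt k$ and $X=\max_{|w|\le r}H(w)-M(r)$. Since $\mathbb E|X|=\mathbb EX+2\,\mathbb EX_-$, it suffices to bound $\mathbb EX$ and $\mathbb EX_-$ from above by $C\epsilon_k$.

*Bound on $\mathbb EX$.* Take a finite $(2r/k)$-net of the ball whose points have norms in $\mathcal A=\{0,r/k,\dots,r\}$. Let $w(G)$ maximize $H$ on this net. Lemma 3.4 with $\tau=1$ gives
$$\mathbb E\max_{|w|\le r}H(w)\le\mathbb ET_0+C\epsilon_k\le\mathbb E\,S_{\rho_0}(G)+C\epsilon_k .$$
Given $G$, the law of $\rho_0$ depends only on $a=|w|$. Let $\mu_a$ be this law conditioned on $\sqrt k|\rho_0|\le r+\eta$, and put $V_a(G)=\int S_\rho(G)\,d\mu_a(\rho)$. By Lemma 3.3,
$$\mathbb E\,S_{\rho_0}(G)\le\mathbb E\max_{a\in\mathcal A}V_a+2k^{-3}.$$
By Lemma 3.2, $\mathbb EV_a\le M(r+\eta)+C\epsilon_k\le M(r)+C\epsilon_k$. Each $V_a$ is Lipschitz in the Frobenius norm with constant $2(1+r)/\sqrt k$. By concentration, taking the maximum over the $k+1$ values of $a$ adds at most $C(1+r)\sqrt{\log k/k}$ to the expectation. Hence $\mathbb EX\le C\epsilon_k$.

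*Bound on $\mathbb EX_-$.* Let $h(av)=M(r)$ with $|v|=1$ and $0\le a\le r$. Put $\zeta=G^Tv$ and $w=a\zeta/|\zeta|$. Lemma 3.4, with $\tau$ the sign of $H(w)-h(av)$, gives
$$\mathbb EX_-\le\mathbb E|H(w)-h(av)|\le\mathbb E|T_0-h(av)|+C\epsilon_k .$$
The matrix $(I-vv^T)G$ is independent of $(\zeta,\theta_0,\rho_0)$. Adding an independent Gaussian coordinate in direction $v$, we can therefore write
$$G\theta_0=Z+\big(\langle\zeta,\theta_0\rangle-\langle Z,v\rangle\big)v$$
with $Z$ standard Gaussian and independent of $(\zeta,\theta_0,\rho_0)$.

Let $s=\sqrt{1-\rho_0^2}$, so that $T_0=h_s(\rho_0G\theta_0)$. The event $|\sqrt k\rho_0\theta_0-w|\le\eta$ has probability at least $1-k^{-3}$. On it $|\rho_0|\le(1+r)/\sqrt k$ and
$$\big|T_0-h_s(av+\rho_0Z)\big|\le2\Big(a\Big|\frac{|\zeta|}{\sqrt k}-1\Big|+\eta\frac{|\zeta|}{\sqrt k}+\frac{1+r}{\sqrt k}\,|\langle Z,v\rangle|\Big).$$
The right side has expectation at most $C\epsilon_k$. Finally, given $(\zeta,\theta_0,\rho_0)$ in this event, $h_s(av+\rho_0Z)$ has mean $h(av)$ and variance at most $4(1+r)^2/k$. Thus $\mathbb E|T_0-h(av)|\le C\epsilon_k$. ∎

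## 4 Lower Bounds on the Number of Queries

We now show that the cost in Theorem 2.1 is close to optimal. Take $K=2$, $c=1$, $x=0$ and $\sigma=1$. A function $\varphi$ with values in $[-1,1]$ defines the classifier $f=\frac12(1+\varphi,1-\varphi)$, whose smoothed margin is $h$.

**Proposition 4.1.** *Suppose that an algorithm evaluates $f$ at most $N$ times and, for every such $f$, returns an $(r,\varepsilon)$-tight guarantee with probability at least $2/3$. If $d$ is sufficiently large in terms of $r>0$ and $\varepsilon$, then the following hold.*

1. *If $\varepsilon\le1/8$, then $N\ge\frac1{16\varepsilon}\,e^{r^2/2+rz}$ with $z=\Phi^{-1}(1-4\varepsilon)$. This holds even if the queries are adaptive.*
2. *If the queries are non-adaptive, $r\ge1$ and $\varepsilon$ is below a universal constant, then $N\ge\varepsilon^{-4}/C$.*

The second part adapts the spiked matrix argument for linear sketches from [16, 18].

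*Proof.* For the first part, note that for $\varphi\equiv2\varepsilon$ a tight guarantee is at least $r$. For a unit vector $v$, let $\varphi_v=-1$ on the cap
$$\{y:\langle v,y\rangle\ge r+z,\ |y|\le\sqrt d+d^{1/4}\}$$
and $\varphi_v=2\varepsilon$ elsewhere. The mass of the cap under $N(rv,I)$ tends to $4\varepsilon$ as $d\to\infty$. For large $d$ we thus have $h(rv)<0$, and a tight guarantee is smaller than $r$.

The runs on the two functions agree until a query falls into the cap. In the run on the constant function this must therefore happen with probability at least $1/3$. For uniformly random $v$, any fixed point lies in the cap with probability at most $\Phi(-r-z)+o(1)$. Hence $N\ge1/(4\Phi(-r-z))$ for large $d$. The claim follows from $\Phi(-r-z)\le\Phi(-z)e^{-rz-r^2/2}$.

For the second part let $d=2m$, ignoring one coordinate if $d$ is odd. Let $\Gamma\in\mathbb R^{m\times m}$ and $a,b\in\mathbb R^m$ have independent standard Gaussian entries, and put
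$$\varphi(y',y'')=2\varepsilon+\tfrac12\sin\big(y'^T(\Gamma+s\,ab^T)\,y''/m\big),\qquad s\in\{0,40\varepsilon\}.$$
All limits below are in probability as $m\to\infty$. We have $\|\Gamma\|/m\to0$, $\|\Gamma\|_F/m\to1$ and $|a||b|/m\to1$.

If $s=0$, then $h(0)=2\varepsilon$ by symmetry. Also $|h(u)-h(0)|\le(2r+r^2)\|\Gamma\|/m$ for $|u|\le r$. So $R_\varepsilon\ge r$ with probability tending to one.

If $s=40\varepsilon$, consider $u=\frac12(a/|a|,-b/|b|)$, which has norm less than one. Under $N(u,I)$, projecting $y'$ and $y''$ onto $a^\perp$ and $b^\perp$ changes $y'^T\Gamma y''/m$ by $o(1)$. The projected form is asymptotically standard Gaussian and is independent of the components along $a$ and $b$. Hence
$$h(u)\to2\varepsilon+\tfrac12e^{-1/2}\,\mathbb E\sin\big(s(Z_1+\tfrac12)(Z_2-\tfrac12)\big)=2\varepsilon-5e^{-1/2}\varepsilon+O(\varepsilon^3)<0 .$$
So $R_0<r$ with probability tending to one. The algorithm therefore distinguishes the two values of $s$ with advantage $\frac13-o(1)$.

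Now fix the internal randomness, and with it the queries. Let $L_1,L_2,\dots$ be a Frobenius-orthonormal basis of the span of the at most $N$ queried matrices $y'y''^T$. The answers are functions of the vector $(\langle L_i,\Gamma+s\,ab^T\rangle)_i$. Given $a,b$, this vector has law $N(s\omega,I)$ with $\omega_i=a^TL_ib$.

Since $\mathbb E|\omega|^2\le N$, the event $|\omega|^2\le100N$ has probability at least $0.99$. Let $\nu$ be the law of the vector for $s=40\varepsilon$, conditioned on this event. Suppose that $Ns^4\le10^{-3}$. For fixed $\omega$ in the event, put $A=\sum_i\omega_iL_i$. For an unconditioned independent copy $\tilde\omega$,
$$\mathbb E\,e^{s^2\langle\omega,\tilde\omega\rangle}=\det(I-s^4A^TA)^{-1/2}\le(1-s^4|\omega|^2)^{-1/2}\le0.9^{-1/2}.$$
The quantity $1+\chi^2(\nu\|\mathcal N)$ is the mean of $e^{s^2\langle\omega,\tilde\omega\rangle}$ with both copies conditioned on the event. It is therefore at most $0.9^{-1/2}/0.99<1.07$. The total variation distance between the two cases is then at most $0.01+\frac12\sqrt{0.07}<0.15$, a contradiction. ∎

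By Theorem 2.1 and Proposition 4.1, the optimal number of queries $N^*$ for two classes, in the worst case over the dimension and for $\varepsilon\le1/8$, satisfies
$$\log N^*=\frac{r^2}2+r\sqrt{2\log(1/\varepsilon)}+O\big(r+\log(1/\varepsilon)\big).$$
For fixed $r\ge1$, the optimal number of non-adaptive queries is $\varepsilon^{-4+o(1)}$.

**Outlook.** Hein and Andriushchenko [10] asked for tight lower bounds for deep networks. For smoothed networks, and measured in evaluations of the network, our results show that neither depth nor input dimension is an obstacle. The main open problem is the cost of the low-dimensional search. We also do not know whether adaptive queries can lower the exponent $4$, or what the corresponding bounds are for other norms.
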